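\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mbf}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CN}{\mathcal{N}_{\mathbb{C}}}
\newcommand{\Cu}{C_{\mathrm{u}}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\begin{document}
\onecolumn
\title{A Square-Root Capacity Loss for MIMO Gauss-Markov Rayleigh Fading Channels When the Message May Depend on the Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
Ezzine, Wiese, Deppe and Boche showed that the capacity $C(P)$ of the multiple-input multiple-output (MIMO) Gauss-Markov Rayleigh fading channel, with power constraint $P$ and channel state information at the receiver (CSIR), does not depend on the memory factor $\alpha$. Their error criterion first averages over the fading and then maximizes over the messages. We ask whether the two operations can be exchanged, which amounts to letting the message depend on the fading. For deterministic codes, they cannot. For all antenna numbers, every nonzero spatial covariance and every $P>0$, the resulting capacity $\Cu$ satisfies
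$c_1\sqrt{1-\alpha}\le C(P)-\Cu(P,\alpha)\le c_2\sqrt{1-\alpha}$ for $0\le\alpha<1$,
with positive constants that do not depend on $\alpha$. We also prove that $\Cu(P,\alpha)\ge C(P/\e)$, and a many-antenna example shows that $\e$ is the best universal factor. Both results rest on a max-min formula for $\Cu$, which is multi-letter in general and single-letter for $\alpha=0$.
\end{abstract}

\section{Introduction}
A maximum error criterion is meant to protect every message, whatever mechanism selects it. In a wireless link, that mechanism need not be independent of the channel. A vehicle or a robot that reports its own trajectory describes the same motion that produces the fading. It is then desirable that, for most fading realizations, all messages be decodable.

The first-order Gauss-Markov process is a standard model of time-varying fading. For MIMO channels with such fading and with CSIR, Ezzine, Wiese, Deppe and Boche \cite{source} proved that the capacity is given by Telatar's formula \cite{telatar} for every memory factor $0\le\alpha<1$. They require $\max_\ell\E[\varepsilon_\ell(\mbf G^n)]$ to vanish, where $\varepsilon_\ell(\mbf G^n)$ is the error probability of message $\ell$ given the gain sequence. This protects any message chosen independently of the fading. To protect all other choices, one needs $\E[\max_\ell\varepsilon_\ell(\mbf G^n)]$ to vanish.

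With the usual criteria, memory affects the second-order term of coherent fading channels \cite{pv}, \cite{cp}, and it affects the capacity when delayed feedback is present \cite{viswanathan}. The maximum error conditioned on the gain is used for slow fading in \cite{slow}. Lattice codes analyzed through the minimum distance of the faded constellation also protect all messages at once, and they come within a constant gap of the ergodic capacity \cite{lv}. The closest precedents for our question concern finite alphabets. Dueck \cite{dueck} showed that the maximum error criterion can shrink multi-user capacity regions. Csisz\'ar and K\"orner \cite{ck} obtained a max-min formula for a class of arbitrarily varying channels whose state may depend on the codeword. In our problem the state is known to the receiver, and its law must remain exactly Gauss-Markov. Only its dependence on the message is free. We know of no earlier determination of the capacity in this setting.

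Our main contribution is to show that the theorem of \cite{source} does not extend to the stronger criterion, and to quantify the loss. As in \cite{source}, all codes are deterministic. For a fixed nonzero spatial covariance and a fixed power, the loss is of exact order $\sqrt{1-\alpha}$. Memory therefore does influence this capacity, although the receiver knows the fading and the encoder has no state information. Over all covariances and antenna numbers, the worst loss is a factor $\e$ in power, or about $4.34$ dB.

The exponent $1/2$ has a simple explanation. The output of a good code must look Gaussian (compare \cite{sv}), so the energy of its codewords fluctuates in time. For a typical gain sequence, many codewords then put too much energy into the fades to be told apart. A code can limit this effect by fixing its energy on windows of length $b$. This costs order $1/b$ per symbol and leaves a loss of order $b(1-\alpha)$ from the variation within a window. Our converse shows that no code improves on the order of this trade-off.

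\quad\textit{Paper Outline:} Section \ref{sec:model} contains the model, the definitions and the statements. Sections \ref{sec:formula}, \ref{sec:sqrt} and \ref{sec:e} prove the capacity formula, the square-root law and the sharp power penalty, respectively. Section \ref{sec:aux} proves the two auxiliary results behind the main converse, and Section \ref{sec:concl} concludes. The Appendix holds the remaining lemmas.

\quad\textit{Notation:} Logarithms are natural. We write $H$, $h$, $h_2$, $I$ and $D$ for entropy, differential entropy, binary entropy, mutual information and relative entropy; see \cite{pw} for their standard properties. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and identity matrices by $\mbf I$. Scalar functions act on Hermitian matrices through their eigenvalues. We put $\mbf g^n\circ\bs t^n=(\mbf g_1\bs t_1,\dots,\mbf g_n\bs t_n)$. The set $\mc Q_P$ consists of the positive semi-definite $N_T\times N_T$ matrices of trace at most $P$.

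\section{Channel Model, Definitions and Results}\label{sec:model}
\subsection{Channel Model}
We use the model of \cite{source}, with $N_T$ transmit and $N_R$ receive antennas:
\[
\bs z_i=\mbf G_i\bs t_i+\bs\xi_i\quad(i\ge1),\qquad
\mbf G_i=\sqrt\alpha\,\mbf G_{i-1}+\sqrt{1-\alpha}\,\mbf W_i\quad(i\ge2).
\]
Here $0\le\alpha<1$, and $\vect(\mbf G_1),\vect(\mbf W_2),\vect(\mbf W_3),\dots$ are i.i.d.\ $\CN(\bs0,\mbf K)$. The covariance $\mbf K\ne\mbf0$ is arbitrary and may be singular. The noise vectors $\bs\xi_i$ are i.i.d.\ $\CN(\bs0,\mbf I)$ and independent of the pair formed by the input and the gain sequence. For noise variance $\sigma^2$, replace $P$ by $P/\sigma^2$ throughout. The receiver observes $(\bs z^n,\mbf G^n)$.

\subsection{Properties of the random gain sequence}
Let $r$ be the rank of $\mbf K$. Diagonalizing $\mbf K$ gives
\begin{equation}\label{scalar}
\mbf G_i=\sum_{m=1}^r\gamma_{m,i}\mbf E_m ,
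\end{equation}
where the $\mbf E_m$ are fixed linearly independent matrices and the $(\gamma_{m,i})_{i\ge1}$ are independent scalar Gauss-Markov sequences of unit variance. Their correlation at lag $k$ is $\alpha^{|k|/2}$. The gain sequence is thus stationary and mixing, and its consecutive blocks of any fixed length form an ergodic process. We write $\mbf G$ for a matrix distributed as $\mbf G_1$. By \eqref{scalar}, a linear function of $\mbf G$ vanishes with probability zero or one.

\subsection{Achievable Rate and Capacity}
\begin{definition}
A code of length $n$, size $M$ and power $P$ consists of codewords $\mbf t_1,\dots,\mbf t_M\in\mathbb C^{N_T\times n}$ with $\|\mbf t_\ell\|_F^2\le nP$, and of a measurable decoder acting on $(\bs z^n,\mbf g^n)$. We denote by $\varepsilon_\ell(\mbf g^n)$ its error probability when $\mbf t_\ell$ is sent and the gains are $\mbf g^n$. We put $\varepsilon_{\max}(\mbf g^n)=\max_\ell\varepsilon_\ell(\mbf g^n)$.
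\end{definition}

Under the criterion $\max_\ell\E[\varepsilon_\ell(\mbf G^n)]\to0$, the capacity is \cite[Theorem 1]{source}
\begin{equation}\label{C}
C(P)=\max_{\mbf Q\in\mc Q_P}\E\left[\log\det(\mbf I+\mbf G\mbf Q\mbf G^H)\right].
\end{equation}

\begin{definition}
A rate $R$ is uniformly achievable if, for all $\theta,\delta>0$ and all sufficiently large $n$, some code of length $n$ and power $P$ satisfies
\[
\frac1n\log M\ge R-\delta\qquad\text{and}\qquad\E[\varepsilon_{\max}(\mbf G^n)]\le\theta .
\]
The uniform capacity $\Cu(P,\alpha)$ is the supremum of these rates.
\end{definition}

\begin{remark}
The quantity $\E[\varepsilon_{\max}(\mbf G^n)]$ is the largest error probability over all conditional laws of the message given $\mbf G^n$. The dependence may be non-causal. The codebook does not depend on $\mbf G^n$.
\end{remark}

\begin{definition}
Let $\mu$ be a law on $\mathbb C^{N_T\times b}$. A coupling for $\mu$ is a joint law of $(\bs T^b,\mbf G^b)$ under which $\bs T^b\sim\mu$ and $\mbf G^b$ has its Gauss-Markov law. With $\bs Z^b=\mbf G^b\circ\bs T^b+\bs\xi^b$, we set
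\[
\mc J(\mu)=\inf_{\text{couplings for }\mu}I(\bs T^b;\bs Z^b,\mbf G^b),\qquad
J_b(P)=\sup\left\{\mc J(\mu):\E_\mu\|\bs T^b\|_F^2\le bP\right\}.
\]
\end{definition}
The independent coupling shows that $J_b(P)\le bC(P)$. The function $J_1$ does not depend on $\alpha$. We denote its least concave majorant on $[0,\infty)$ by $\bar J_1$.

\subsection{Main Results}
Throughout, $\mbf K\neq\mbf0$, $P>0$ and $0\le\alpha<1$.

\begin{theorem}\label{thm:formula}
The uniform capacity is
\[
\Cu(P,\alpha)=\sup_{b\ge1}\frac{J_b(P)}b=\lim_{b\to\infty}\frac{J_b(P)}b .
\]
Moreover, $\Cu(P,\alpha)\ge\Cu(P,0)=\bar J_1(P)$.
\end{theorem}

\begin{theorem}\label{thm:sqrt}
There are constants $c_1,c_2>0$, depending only on $N_T,N_R,\mbf K$ and $P$, such that for all $0\le\alpha<1$
\[
c_1\sqrt{1-\alpha}\le C(P)-\Cu(P,\alpha)\le c_2\sqrt{1-\alpha}.
\]
\end{theorem}

For the last result, define for $s\ge0$
\begin{equation}\label{F}
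F(s)=\min_{t>0}\left[t-1-\log t+\log(1+ts)\right].
\end{equation}

\begin{theorem}\label{thm:e}
For every $\mbf K$,
\begin{equation}\label{elower}
\Cu(P,\alpha)\ge\sup_{\mbf Q\in\mc Q_P}\E\left[\tr F(\mbf G\mbf Q\mbf G^H)\right]\ge C(P/\e).
\end{equation}
If $\mbf K=\mbf I$, then for all $N_T$ and $N_R$,
\begin{equation}\label{eupper}
\Cu(P,\alpha)\le N_RF(P)+\frac P4\cdot\frac{1+\sqrt\alpha}{1-\sqrt\alpha}.
\end{equation}
For every $\alpha$ and every $1\le c<\e$, there are $P,N_R,N_T$ such that the channel with $\mbf K=\mbf I$ has $\Cu(P,\alpha)<C(P/c)$.
\end{theorem}

\begin{remark}
Fix $P$ and $\alpha$, take $\mbf K=\mbf I$, and let first $N_T$ and then $N_R$ grow. Then $C/N_R$ approaches $\log(1+P)$, whereas \eqref{elower} and \eqref{eupper} show that $\Cu/N_R$ approaches $F(P)$. At $P=10$ these values are about $2.40$ and $1.89$ nats, a loss of $21\%$. The number $F(P)$ is also the ordinary capacity per antenna of a large square array \cite{vs}. In this limit, the stronger criterion takes away exactly the gain due to the surplus transmit antennas.
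\end{remark}

\subsection{Auxiliary Results}
The converse of Theorem \ref{thm:sqrt} uses two lemmas. The first writes the gain sequence in terms of order $n\sqrt{1-\alpha}$ fair binary switches. Put
\[
L=\left\lceil\frac2{\sqrt{1-\alpha}}\right\rceil,\qquad k=\left\lfloor\frac{n-1}L\right\rfloor,\qquad
\mc B_j=\{(j-1)L+2,\dots,jL\}\quad(1\le j\le k).
\]
For $0<\beta\le1$, put
\[
\phi_i=\sqrt{2/L}\,\left|\sin\frac{\pi(i-1)}L\right|,\qquad s_i=\sqrt{1+\beta\phi_i}.
\]
Then $\sum_{i\in\mc B_j}\phi_i^2=1$ and $1\le s_i^2\le2$. At the two indices adjacent to $\mc B_j$ we have $s_i=1$.

\begin{lemma}\label{lem:switch}
There is a random pair of sequences $\Omega=\big((\mbf G_i^-)_{i\le n},(\mbf G_i^+)_{i\le n}\big)$, agreeing outside $\bigcup_j\mc B_j$, with the following properties.
\begin{enumerate}
\item Let $Y_1,\dots,Y_k$ be i.i.d.\ uniform signs independent of $\Omega$. The sequence that equals $\mbf G_i^{Y_j}$ for $i\in\mc B_j$, and the common value elsewhere, has the law of $\mbf G^n$.
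\item For each $j$, with probability at least $1-\beta\sqrt r$, we have $\mbf G_i^+=s_i\mbf G_i^-$ for all $i\in\mc B_j$.
\end{enumerate}
\end{lemma}

The second lemma says that a signal whose weighted energy is nearly constant cannot produce a Gaussian output.

\begin{lemma}\label{lem:rigid}
Let $\mbf D,\mbf S$ be commuting positive semi-definite matrices with $\tau=\tr[\mbf D^2(\mbf I+\mbf S)^2]\le\frac12$. Let $\bs X$ be a random vector with finitely many values, independent of $\bs\xi\sim\CN(\bs0,\mbf I)$, and put $\delta=D\big(P_{\bs X+\bs\xi}\,\|\,\CN(\bs0,\mbf I+\mbf S)\big)$. Then for every real $c$
\[
\E|\bs X^H\mbf D\bs X-c|+\delta+\sqrt{2\delta}\ge\tfrac12\tr(\mbf D^2\mbf S^2)-2\tau^2 .
\]
\end{lemma}
Both lemmas are proved in Section \ref{sec:aux}.

\section{Proof of Theorem \ref{thm:formula}}\label{sec:formula}
\subsection{Direct Proof}
Fix $b$, a law $\mu$ with $\E_\mu\|\bs T^b\|_F^2\le bP$, and $R,\gamma>0$ with $R+2\gamma<\mc J(\mu)$. We show that $R/b$ is uniformly achievable. The use of types and of doubly exponential estimates follows the theory of arbitrarily varying channels \cite{ck}, \cite{ahlswede}.

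\subsubsection{Reduction to finite alphabets}
Let $\mc V$ be the orthogonal complement of $\{\bs v:\mbf G\bs v=\bs0\text{ a.s.}\}$. Projecting the input columns onto $\mc V$ does not increase the power. Nor does it decrease $\mc J$. Indeed, a coupling for the projected law lifts to a coupling for $\mu$ with the same mutual information, by drawing the input conditionally on its projection. By Lemma \ref{lem:lsc} in the Appendix, we may further assume that $\mu$ has finite support $\mc A\subset\mc V^b$ and that $\E_\mu\|\bs T^b\|_F^2<bP$. In particular, $H(\mu)\ge\mc J(\mu)>R+2\gamma$, and the function
\[
d(\mbf g^b)=\min_{a,a'\in\mc A,\ a\ne a'}\|\mbf g^b\circ(a-a')\|_F^2
\]
satisfies $d(\mbf G^b)>0$ almost surely.

A coupling for $\mu$ is described by the functions $\Prob[\bs T^b=a\mid\mbf G^b=\cdot\,]$, $a\in\mc A$. These tuples form a weak-$*$ compact subset of $L^\infty(P_{\mbf G^b})^{\mc A}$. Let $q_1,q_2,\dots$ be successively finer finite quantizers of $(\bs z^b,\mbf g^b)$ that generate the Borel sets. Each $I(\bs T^b;q_m(\bs Z^b,\mbf G^b))$ is a continuous function of finitely many weak-$*$ continuous linear functionals of the coupling. As $m\to\infty$, it increases to $I(\bs T^b;\bs Z^b,\mbf G^b)$. By compactness, a single $q=q_m$ satisfies
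\begin{equation}\label{quant}
I\big(\bs T^b;q(\bs Z^b,\mbf G^b)\big)>R+2\gamma\quad\text{for every coupling for }\mu .
\end{equation}
Let $\mathsf W(\mbf g^b)$ be the finite stochastic matrix from $a\in\mc A$ to $q(\mbf g^b\circ a+\bs\xi^b,\mbf g^b)$.

\subsubsection{Estimates for a typical gain sequence}
Choose $0<\rho<\frac12$ with $h_2(\rho)+\rho\log|\mc A|<\gamma$, and then $\zeta>0$ with $\Prob[d(\mbf G^b)<\zeta]<\rho/2$. Split an infinite gain sequence $\mbf g$ into blocks $\mbf g_{(1)},\mbf g_{(2)},\dots$ of length $b$. We call $\mbf g$ \emph{typical} if the empirical law of the $\mathsf W(\mbf g_{(j)})$ converges weakly to the law of $\mathsf W(\mbf G^b)$, and if the fraction of blocks with $d(\mbf g_{(j)})<\zeta$ is eventually at most $\rho/2$. By ergodicity, almost every sequence is typical.

Let $\mc T_k\subset\mc A^k$ be type classes whose types converge to $\mu$. For large $k$, their members satisfy the power constraint. We say that $x\in\mc T_k$ is \emph{accepted} if its empirical mutual information with the sequence of $k$ quantized outputs is at least $R+\gamma$. For typical $\mbf g$, the following hold as $k\to\infty$.

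(i) \emph{The transmitted word is accepted with probability tending to one, uniformly over $\mc T_k$.} Take any sequence of words $x\in\mc T_k$. The empirical laws of the pairs $(x_j,\mathsf W(\mbf g_{(j)}))$ live on a compact space. Every subsequential limit has marginals $\mu$ and the law of $\mathsf W(\mbf G^b)$. It lifts to a coupling for $\mu$ by drawing $\mbf G^b$ conditionally on $\mathsf W(\mbf G^b)$. Along the subsequence, the mean joint type of $x$ and the quantized output converges to the law of $(\bs T^b,q(\bs Z^b,\mbf G^b))$ under this coupling. Each entry of the joint type has variance at most $1/k$. The claim now follows from \eqref{quant}.

(ii) \emph{Let $X'$ be uniform on $\mc T_k$. For any fixed output, $X'$ is accepted with probability at most $\e^{-k(R+\gamma)+o(k)}$. The same bound holds for the probability that $X'$ is at Hamming distance less than $\rho k$ from a fixed word.} Indeed, $|\mc T_k|=\e^{kH(\mu)+o(k)}$. There are polynomially many joint types, and each accepted one accounts for at most $\e^{k(H(\mu)-R-\gamma)+o(k)}$ words. The Hamming ball contains at most $\e^{k\gamma}$ words.

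(iii) \emph{Suppose that $x$ is sent and that $x'$ is at Hamming distance at least $\rho k$ from $x$. The output is at least as close to $\mbf g\circ x'$ as to $\mbf g\circ x$ with probability at most $\lambda_k=\e^{-k\rho\zeta/8}$.} This probability is at most $\exp(-\|\mbf g\circ(x-x')\|_F^2/4)$, and at least $\rho k/2$ blocks contribute $\zeta$ or more to the squared norm.

\subsubsection{The code}
Draw $N=2\lceil\e^{kR}\rceil$ words $X_\ell$ independently and uniformly from $\mc T_k$. Delete each word that has another at Hamming distance less than $\rho k$. This step does not involve $\mbf g$. By (ii) and Markov's inequality, at least half of the words remain with probability tending to one. Among the remaining accepted words, the decoder chooses one for which $\mbf g\circ X_\ell$ is nearest to the output.

Fix a typical $\mbf g$. For words at Hamming distance at least $\rho k$, let $p(x,x')$ be the probability, when $x$ is sent, that $x'$ is accepted and that the event in (iii) occurs. For other pairs, put $p(x,x')=0$. By (i),
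\[
\varepsilon_{\max}(\mbf g^{kb})\le o(1)+\max_\ell\sum_{\ell'\ne\ell}p(X_\ell,X_{\ell'}).
\]
Given $X_\ell$, the summands are independent. For large $k$ they lie in $[0,\lambda_k]$ by (iii), and their means add up to at most $\e^{-k\gamma/2}$ by (ii). Since $\e^u\le1+2u$ on $[0,1]$, the Chernoff bound gives for every $\theta>0$
\[
\Prob\Big[\max_\ell\sum_{\ell'\ne\ell}p(X_\ell,X_{\ell'})>\theta\Big]\le N\exp\left(-\frac{\theta-2\e^{-k\gamma/2}}{\lambda_k}\right)\longrightarrow0 .
\]
By bounded convergence and Fubini's theorem, the ensemble average of $\E[\varepsilon_{\max}(\mbf G^{kb})]$ tends to zero. Hence there are deterministic codes of size at least $\e^{kR}$ for which this error tends to zero. Other lengths are reached by padding with zeros. We conclude that
\begin{equation}\label{ach}
\Cu(P,\alpha)\ge J_b(P)/b\qquad\text{for every }b .
\end{equation}
When two codes are concatenated, $\varepsilon_{\max}$ is at most the sum of its values for the two parts. Thus $\Cu(\cdot,\alpha)$ is concave, and $\Cu(P,\alpha)\ge\bar J_1(P)$.

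\subsection{Converse Proof}
Consider a code with $\E[\varepsilon_{\max}(\mbf G^n)]\le\theta<\frac12$. Its codewords are distinct. Let $\mu_n$ be the uniform law on them. Under every coupling for $\mu_n$, the error probability is at most $\theta$. Fano's inequality therefore yields
\begin{equation}\label{fano}
(1-\theta)\log M-\log2\le\mc J(\mu_n)\le J_n(P).
\end{equation}
Hence $\Cu(P,\alpha)\le\liminf_nJ_n(P)/n$. Together with \eqref{ach}, this proves the first assertion.

Now let $\alpha=0$, $\epsilon>0$ and $\bs T^n\sim\mu_n$. We generate the gains one at a time. Once $\mbf G^{i-1}$ is defined, let $p_i$ be the conditional law of $\bs T_i$ given $\mbf G^{i-1}$. Let $\nu_{p_i}$ be the $\epsilon$-optimal coupling for $p_i$ from Lemma \ref{lem:lsc}. Given $(\bs T^n,\mbf G^{i-1})$, draw $\mbf G_i$ from $\nu_{p_i}(\cdot\mid\bs T_i)$. Given $\mbf G^{i-1}$ alone, $\mbf G_i$ then has the law of $\mbf G$. The gains are therefore i.i.d., and we have a coupling for $\mu_n$. It satisfies
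\begin{align*}
I(\bs T^n;\bs Z^n,\mbf G^n)&\overset{(a)}\le\sum_{i=1}^nI(\bs T^n,\bs Z^{i-1};\bs Z_i,\mbf G_i\mid\mbf G^{i-1})
\overset{(b)}=\sum_{i=1}^nI(\bs T_i;\bs Z_i,\mbf G_i\mid\mbf G^{i-1})\\
&\le\sum_{i=1}^n\E\left[J_1\big(\E[\|\bs T_i\|^2\mid\mbf G^{i-1}]\big)\right]+n\epsilon
\overset{(c)}\le n\bar J_1(P)+n\epsilon ,
\end{align*}
where $(a)$ follows from the chain rule, $(b)$ holds because $(\bs Z_i,\mbf G_i)$ is independent of $(\bs T^n,\bs Z^{i-1})$ given $(\bs T_i,\mbf G^{i-1})$, and $(c)$ holds because $\bar J_1$ is concave and nondecreasing. By \eqref{fano}, $\Cu(P,0)\le\bar J_1(P)$. This proves Theorem \ref{thm:formula}.

\section{Proof of Theorem \ref{thm:sqrt}}\label{sec:sqrt}
Fix a maximizer $\mbf Q$ in \eqref{C}, and write $C=C(P)$. Since $\mbf K\ne\mbf0$, we have $C>0$, and so $\mbf G\mbf Q^{1/2}\ne\mbf0$ almost surely.

\subsection{Direct Proof}
Let $b\ge N_T$. An $N_T\times b$ matrix with i.i.d.\ $\CN(0,1)$ entries has a polar decomposition $\mbf A\mbf U$, with $\mbf A$ positive definite and $\mbf U\mbf U^H=\mbf I$. By unitary invariance, $\mbf A$ and $\mbf U$ are independent and $\E[\mbf A]=\kappa\mbf I$ for some $\kappa>0$. Since $\E[\mbf A^2]=b\mbf I$, we have $\E[(\mbf A-\kappa\mbf I)^2]=(b-\kappa^2)\mbf I$. Each entry of $\mbf A^2$ has variance $b$, so
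\begin{equation}\label{kappa}
0\le N_T(b-\kappa^2)\le\E\|\mbf A-\sqrt b\,\mbf I\|_F^2\le\frac1b\,\E\|\mbf A^2-b\mbf I\|_F^2=N_T^2 .
\end{equation}
Let $\mu$ be the law of $\bs T^b=\kappa\mbf Q^{1/2}\mbf U$. This input has energy $\kappa^2\tr\mbf Q\le bP$.

Take any coupling for $\mu$, and extend it by drawing $\mbf U$ conditionally on $\bs T^b$. Then
\[
I(\bs T^b;\bs Z^b,\mbf G^b)=I(\mbf U;\mbf G^b)+h(\bs Z^b\mid\mbf G^b)-h(\bs\xi^b).
\]
As we seek a lower bound, we may assume that $I(\mbf U;\mbf G^b)<\infty$. Put $\mbf H_i=\mbf G_i\mbf Q^{1/2}$ and $p=\E\|\mbf H_1\|_F^2$. We have
\[
\Theta:=\sum_{i=1}^b\E\|\mbf H_i-\mbf H_1\|_F^2=2p\sum_{i=1}^b\big(1-\alpha^{(i-1)/2}\big)\le pb^2(1-\alpha).
\]

We compare $\bs T^b$ with a Gaussian input. Draw $\mbf A$ independently of everything else, and put $\mbf V=\mbf A\mbf U$. Denote the columns of $\mbf U$ and $\mbf V$ by $\bs U_i$ and $\bs V_i$, and let
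\[
\tilde{\bs Z}_i=\mbf H_i\bs V_i+\bs\xi_i=\bs Z_i+\mbf H_i(\mbf A-\kappa\mbf I)\bs U_i .
\]
The last term has mean zero given $(\mbf U,\mbf G^b)$. Therefore
\[
h(\tilde{\bs Z}^b\mid\mbf G^b)-h(\bs Z^b\mid\mbf G^b)
\overset{(a)}\le\sum_{i=1}^b\E\|\mbf H_i(\mbf A-\kappa\mbf I)\bs U_i\|^2
\overset{(b)}\le N_T^2\,\E\max_{i\le b}\|\mbf H_i\|^2\le2N_T^2(p+\Theta),
\]
where $(a)$ is Lemma \ref{lem:entropy} applied given $\mbf G^b$, and $(b)$ follows from \eqref{kappa} and $\sum_i\|\bs U_i\|^2=N_T$. Since $I(\mbf V;\mbf G^b)=I(\mbf U;\mbf G^b)$, we obtain
\[
I(\bs T^b;\bs Z^b,\mbf G^b)\ge I(\mbf V;\tilde{\bs Z}^b,\mbf G^b)-2N_T^2(p+\Theta).
\]
The entries of $\mbf V$ are i.i.d.\ $\CN(0,1)$, and $\mbf V\mbf V^H=\mbf A^2$ is independent of $\mbf G^b$. Hence the matrices $\mbf\Sigma_i=\E[\bs V_i\bs V_i^H\mid\mbf G^b]$ add up to $b\mbf I$. Lemmas \ref{lem:gauss} and \ref{lem:matrix} now give $I(\mbf V;\tilde{\bs Z}^b,\mbf G^b)\ge bC-\frac94\Theta$. The coupling was arbitrary, so \eqref{ach} implies
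\[
C-\Cu(P,\alpha)\le\frac{2N_T^2p}b+5N_T^2p\,b(1-\alpha).
\]
The choice $b=N_T\lceil(1-\alpha)^{-1/2}\rceil$ proves the upper bound with $c_2=12N_T^3p$.

\subsection{Converse Proof}
Define
\[
\mbf S(\mbf g)=\mbf g\mbf Q\mbf g^H,\qquad\mbf B(\mbf g)=\mbf g^H(\mbf I+\mbf S(\mbf g))^{-1}\mbf g,\qquad\mathsf Q_{\mbf g}=\CN(\bs0,\mbf I+\mbf S(\mbf g)).
\]
The formula for the divergence between Gaussian laws gives
\begin{equation}\label{div}
D\big(\CN(\mbf g\bs t,\mbf I)\,\|\,\mathsf Q_{\mbf g}\big)=\log\det(\mbf I+\mbf S(\mbf g))+\bs t^H\mbf B(\mbf g)\bs t-\tr[\mbf Q\mbf B(\mbf g)].
\end{equation}
Differentiating the objective in \eqref{C} at its maximizer gives
\begin{equation}\label{kkt}
\tr\big[(\mbf Q'-\mbf Q)\,\E[\mbf B(\mbf G)]\big]\le0\qquad\text{for all }\mbf Q'\in\mc Q_P .
\end{equation}
The derivative may be taken inside the expectation, because along the segment from $\mbf Q$ to $\mbf Q'$ it is bounded by $2P\|\mbf G\|^2$.

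Let $w(\mbf g)=\tr[\mbf S(\mbf g)^2(\mbf I+2\mbf S(\mbf g))^{-4}]$. Since $w(\mbf G)>0$ almost surely, there is $w_0\in(0,1]$ with $\Prob[w(\mbf G)<w_0]\le\frac18$. We set
\[
\beta=\min\left\{\frac1{4\sqrt r},\frac{\sqrt{w_0}}{4N_R}\right\},\qquad a=\frac{\beta^2w_0}{16},\qquad\eta=\frac a{16}.
\]
None of these constants depends on $\alpha$ or $n$. Let $\bs T^n\sim\mu_n$ be uniform on a code, as in \eqref{fano}. We construct a coupling that loses a fixed amount of information on each of the $k$ windows $\mc B_j$.

\subsubsection{Construction of the coupling}
Take $\Omega$ from Lemma \ref{lem:switch}, independent of $\bs T^n$, and put
\[
\Delta_j=\sum_{i\in\mc B_j}\bs T_i^H\big(\mbf B(\mbf G_i^+)-\mbf B(\mbf G_i^-)\big)\bs T_i .
\]
We generate the signs in order. Once $Y^{j-1}$ is defined, let $\Xi_{j-1}=(\Omega,Y^{j-1})$. Let $\Delta_j'$ have the conditional law of $\Delta_j$ given $\Xi_{j-1}$, and let it be conditionally independent of $\bs T^n$. Define
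\[
\psi_j=\E[\operatorname{sgn}(\Delta_j-\Delta_j')\mid\bs T^n,\Xi_{j-1}],\qquad
m_j=\E\big|\Delta_j-\E[\Delta_j\mid\Xi_{j-1}]\big| .
\]
Symmetry and Jensen's inequality give
\begin{equation}\label{psi}
|\psi_j|\le1,\qquad\E[\psi_j\mid\Xi_{j-1}]=0,\qquad\E[\psi_j\Delta_j]=\tfrac12\E|\Delta_j-\Delta_j'|\ge\tfrac12m_j .
\end{equation}
Draw $Y_j$ according to
\[
\Prob[Y_j=\pm1\mid\bs T^n,\Xi_{j-1}]=\tfrac12(1\mp\eta\psi_j).
\]
Thus each switch leans towards the position that is worse for the transmitted codeword, relative to the other codewords. By \eqref{psi}, $Y_j$ is nevertheless uniform given $\Xi_{j-1}$. The signs are therefore i.i.d.\ and independent of $\Omega$. By Lemma \ref{lem:switch}, the sequence $\mbf G^n$ that they select has exactly the Gauss-Markov law. We have obtained a coupling for $\mu_n$.

\subsubsection{Upper bound for the mutual information}
Write $\Xi=\Xi_k$. A sign with mean $u$ has divergence at most $u^2$ from a uniform sign. Hence
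\begin{equation}\label{cost}
I(\bs T^n;\Xi)=\sum_{j=1}^kI(\bs T^n;Y_j\mid\Xi_{j-1})\le k\eta^2 .
\end{equation}
The matrices $\bar{\mbf B}_i=\frac12(\mbf B(\mbf G_i^+)+\mbf B(\mbf G_i^-))$ are independent of $\bs T^n$, and by Lemma \ref{lem:switch} their mean is $\E[\mbf B(\mbf G)]$. Consequently,
\begin{align}
\sum_{i=1}^n\E[\bs T_i^H\mbf B(\mbf G_i)\bs T_i]&=\sum_{i=1}^n\E[\bs T_i^H\bar{\mbf B}_i\bs T_i]+\frac12\sum_{j=1}^k\E[Y_j\Delta_j]\nonumber\\
&\le n\tr\big[\mbf Q\,\E[\mbf B(\mbf G)]\big]-\frac\eta4\sum_{j=1}^km_j ,\label{gain}
\end{align}
where we used \eqref{kkt} with $\mbf Q'=\frac1n\sum_i\E[\bs T_i\bs T_i^H]$, the identity $\E[Y_j\Delta_j]=-\eta\E[\psi_j\Delta_j]$, and \eqref{psi}. Let
\[
\delta_j=\E\Big[D\Big(P_{(\bs Z_i)_{i\in\mc B_j}\mid\Xi}\,\Big\|\,\bigotimes_{i\in\mc B_j}\mathsf Q_{\mbf G_i}\Big)\Big].
\]
We then have
\begin{align}
I(\bs T^n;\bs Z^n,\mbf G^n)&\overset{(a)}\le I(\bs T^n;\Xi)+I(\bs T^n;\bs Z^n\mid\Xi)\nonumber\\
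&=I(\bs T^n;\Xi)+\sum_{i=1}^n\E\left[D\big(\CN(\mbf G_i\bs T_i,\mbf I)\,\|\,\mathsf Q_{\mbf G_i}\big)\right]-\E\Big[D\Big(P_{\bs Z^n\mid\Xi}\,\Big\|\,\bigotimes_{i=1}^n\mathsf Q_{\mbf G_i}\Big)\Big]\nonumber\\
&\overset{(b)}\le nC+\sum_{j=1}^k\left(\eta^2-\frac\eta4m_j-\delta_j\right),\label{budget}
\end{align}
where $(a)$ holds because $\mbf G^n$ is a function of $\Xi$, and $(b)$ follows from \eqref{div}, \eqref{cost}, \eqref{gain} and the superadditivity of divergence from a product law.

\subsubsection{Lower bound for the loss on one window}
It remains to show that $m_j$ and $\delta_j$ cannot both be small. Let $\mc E_j$ be the event that $Y_j=-1$ and that $\mbf G_i^+=s_i\mbf G_i^-$ for all $i\in\mc B_j$. This event is determined by $\Xi$, and $\frac38\le\Prob[\mc E_j]\le\frac12$. On $\mc E_j$, for $i\in\mc B_j$ and with $\mbf S_i=\mbf S(\mbf G_i)$,
\[
\mbf B(\mbf G_i^+)-\mbf B(\mbf G_i^-)=\mbf B(s_i\mbf G_i)-\mbf B(\mbf G_i)=\mbf G_i^H\mbf D_i\mbf G_i,\qquad
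\mbf D_i=\beta\phi_i(\mbf I+s_i^2\mbf S_i)^{-1}(\mbf I+\mbf S_i)^{-1}.
\]
Let $\bs X$ be the vector obtained by stacking $\mbf G_i\bs T_i$, $i\in\mc B_j$. Let $\mbf D$ and $\mbf S$ be the block-diagonal matrices with blocks $\mbf D_i$ and $\mbf S_i$. They commute, and on $\mc E_j$
\[
\Delta_j=\bs X^H\mbf D\bs X,\qquad\tr[\mbf D^2(\mbf I+\mbf S)^2]\le N_R\beta^2\le\tfrac12,\qquad
\tr(\mbf D^2\mbf S^2)\ge\beta^2\sum_{i\in\mc B_j}\phi_i^2w(\mbf G_i).
\]
Apply Lemma \ref{lem:rigid} given $\Xi$, with $c=\E[\Delta_j\mid\Xi_{j-1}]$, and integrate over $\mc E_j$. Since $\E[w(\mbf G_i)\mbf 1_{\mc E_j}]\ge w_0(\frac38-\frac18)$, Jensen's inequality for the square root gives
\[
m_j+\delta_j+\sqrt{2\delta_j}\ge\frac{\beta^2w_0}8-N_R^2\beta^4\ge a .
\]
Now $\sqrt{2\delta_j}\le a/2+\delta_j/a$ and $a\le1$, so $m_j+2\delta_j/a\ge a/2$. It follows that
\[
\frac\eta4m_j+\delta_j\ge\frac\eta4\left(m_j+\frac{2\delta_j}a\right)\ge\frac{\eta a}8=2\eta^2 .
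\]
Substituting this into \eqref{budget} yields $\mc J(\mu_n)\le nC-k\eta^2$. By \eqref{fano} and $L\le3/\sqrt{1-\alpha}$,
\[
\Cu(P,\alpha)\le C-\frac{\eta^2}L\le C-\frac{\eta^2}3\sqrt{1-\alpha}.
\]
This proves Theorem \ref{thm:sqrt} with $c_1=\eta^2/3$.

\section{Proof of Theorem \ref{thm:e}}\label{sec:e}
\subsection{Direct Proof}
We use Fiedler's inequality \cite{fiedler}: if two Hermitian matrices have eigenvalues $x_m$ and $y_m$, then the determinant of their sum is at least $\min_\pi\prod_m(x_{\pi(m)}+y_m)$, where $\pi$ ranges over all permutations. Let $\mbf\Sigma$ be positive definite, and let $\mbf H^H\mbf H$ have eigenvalues $y_m$. For a suitable ordering of the eigenvalues $t_m$ of $\mbf\Sigma$, we get
\[
\tr\mbf\Sigma-N_T+\log\det(\mbf\Sigma^{-1}+\mbf H^H\mbf H)\ge\sum_m\left[t_m-1+\log(t_m^{-1}+y_m)\right]\ge\sum_mF(y_m)=\tr F(\mbf H\mbf H^H).
\]
The last step uses $F(0)=0$. Lemma \ref{lem:gauss} with $b=1$ therefore shows that
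\[
\mc J\big(\CN(\bs0,\mbf Q)\big)\ge\E[\tr F(\mbf G\mbf Q\mbf G^H)]\qquad\text{for every }\mbf Q\in\mc Q_P .
\]
Here a coupling for $\bs T=\mbf Q^{1/2}\bs V$ is extended by drawing $\bs V$ conditionally on $\bs T$, which preserves the mutual information. By \eqref{ach}, the first inequality in \eqref{elower} holds. Since $\e^{t-1}\ge t$ and $\e^{t-1}\ge1/\e$, we have $\e^{t-1}(t^{-1}+s)\ge1+s/\e$. Thus $F(s)\ge\log(1+s/\e)$, which gives the second inequality.

\subsection{Converse Proof}
Let $\mbf K=\mbf I$, and consider a code with $\E[\varepsilon_{\max}(\mbf G^n)]\le\theta$. For a law $\pi$ on the messages, put $\mbf Q_i^\pi=\sum_\ell\pi(\ell)\bs t_{\ell,i}\bs t_{\ell,i}^H$, where $\bs t_{\ell,i}$ is the $i$th column of $\mbf t_\ell$. Define
\[
\Lambda(\mbf g^n)=\max_\pi\Big[H(\pi)-\sum_{i=1}^n\log\det(\mbf I+\mbf g_i\mbf Q_i^\pi\mbf g_i^H)\Big].
\]
For fixed $\mbf g^n$, the sum bounds the mutual information between a message with law $\pi$ and the output. Fano's inequality gives $\Lambda(\mbf g^n)\le\log2+\varepsilon_{\max}(\mbf g^n)\log M$. Hence
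\begin{equation}\label{mean}
\E[\Lambda(\mbf G^n)]\le\log2+\theta\log M .
\end{equation}

Let $t$ attain the minimum defining $F(P)$. Apply $\log y\le ty-1-\log t$ to each eigenvalue, and maximize over $\pi$. This gives
\[
\Lambda(\mbf g^n)\ge\log\sum_{\ell=1}^M\exp\big(-t\|\mbf g^n\circ\mbf t_\ell\|_F^2\big)-nN_R(t-1-\log t).
\]
The vector $\vect(\mbf G^n\circ\mbf t_\ell)$ is circularly symmetric Gaussian of dimension $nN_R$. Its covariance $\mbf\Gamma_\ell$ has trace at most $nN_RP$. The mean of the $\ell$th summand is thus $\det(\mbf I+t\mbf\Gamma_\ell)^{-1}\ge(1+tP)^{-nN_R}$, by the inequality of arithmetic and geometric means. Therefore
\begin{equation}\label{mgf}
\log\E\big[\e^{\Lambda(\mbf G^n)}\big]\ge\log M-nN_RF(P).
\end{equation}

We link \eqref{mean} and \eqref{mgf} by concentration. With $\mbf H=\mbf g\mbf Q^{1/2}$, the real gradient of $\mbf g\mapsto\log\det(\mbf I+\mbf g\mbf Q\mbf g^H)$ is $2(\mbf I+\mbf H\mbf H^H)^{-1}\mbf H\mbf Q^{1/2}$. Its Frobenius norm is at most $\sqrt{\tr\mbf Q}$. Since $\sum_i\tr\mbf Q_i^\pi\le nP$, the function $\Lambda$ is $\sqrt{nP}$-Lipschitz. The covariance of $\mbf G^n$, viewed as a real vector, has norm at most its largest row sum, and so at most $\frac12\frac{1+\sqrt\alpha}{1-\sqrt\alpha}$. A $\lambda$-Lipschitz function $f$ of a real standard Gaussian vector satisfies $\log\E[\e^f]\le\E[f]+\lambda^2/2$ \cite[Theorem 5.5]{blm}. Combining this with \eqref{mean} and \eqref{mgf}, we obtain
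\[
(1-\theta)\log M\le\log2+nN_RF(P)+\frac{nP}4\cdot\frac{1+\sqrt\alpha}{1-\sqrt\alpha},
\]
which proves \eqref{eupper}.

Finally, fix $\alpha$ and $1\le c<\e$. Taking $t=P^{-1/2}$ in \eqref{F} gives $F(P)\le\log P-1+2P^{-1/2}$. We can therefore fix $P$ with $F(P)<\log(1+P/c)$. Next, fix $N_R$ so large that the right-hand side of \eqref{eupper} is smaller than $N_R\log(1+P/c)$. As $N_T\to\infty$, we have $\mbf G\mbf G^H/N_T\to\mbf I$ by the law of large numbers. Fatou's lemma then gives $\liminf_{N_T}C(P/c)\ge N_R\log(1+P/c)$. Hence $\Cu(P,\alpha)<C(P/c)$ for large $N_T$. This proves Theorem \ref{thm:e}.

\section{Proofs of Lemmas \ref{lem:switch} and \ref{lem:rigid}}\label{sec:aux}
\subsection{Proof of Lemma \ref{lem:switch}}
Let $\mathsf P$ be the law of $(\mbf G_1,\dots,\mbf G_{L+1})$, and let $\Phi$ multiply the $i$th entry of such a path by $s_i$. The map $\Phi$ is invertible and fixes both endpoints. Under the image law $\Phi\mathsf P$, each scalar sequence in \eqref{scalar} has variance $s_i^2$ at time $i$ and transition kernel
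\[
x\mapsto\CN\Big(\sqrt\alpha\,\frac{s_i}{s_{i-1}}x,\ s_i^2(1-\alpha)\Big).
\]
The chain rule for divergence gives
\[
D(\Phi\mathsf P\,\|\,\mathsf P)=r\sum_{i=2}^{L+1}\left[s_i^2-1-\log s_i^2+\frac{\alpha(s_i-s_{i-1})^2}{1-\alpha}\right]
\overset{(a)}\le r\beta^2\left[\frac12+\frac{\pi^2}{2L^2(1-\alpha)}\right]\overset{(b)}\le2r\beta^2 ,
\]
where $(a)$ follows from $u-\log(1+u)\le u^2/2$ for $u\ge0$ and from $|s_i-s_{i-1}|\le\frac\beta2|\phi_i-\phi_{i-1}|\le\frac{\beta\pi}{\sqrt2}L^{-3/2}$, and $(b)$ follows from $L^2(1-\alpha)\ge4$.

By Pinsker's inequality, the total variation distance between $\Phi\mathsf P$ and $\mathsf P$ is at most $\beta\sqrt r$. Let $\mathsf R$ be the minimum of the measures $\mathsf P$ and $\Phi^{-1}\mathsf P$. Its mass is at least $1-\beta\sqrt r$, and both $\mathsf R\le\mathsf P$ and $\Phi\mathsf R\le\mathsf P$ hold. Define a probability law $\Pi$ on ordered pairs of paths as the sum of
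\begin{itemize}
\item the image of $\mathsf R$ under $x\mapsto(x,\Phi x)$, and
\item the image of the nonnegative measure $\mathsf P-\frac12\mathsf R-\frac12\Phi\mathsf R$ under $x\mapsto(x,x)$.
\end{itemize}
The two paths share their endpoints, and the average of the two marginals of $\Pi$ is $\mathsf P$. Hence the endpoints have the same law as under $\mathsf P$. Given the endpoints, a uniformly selected member of the pair has the conditional law of a $\mathsf P$-path.

To construct $\Omega$, first draw all gains outside $\bigcup_j\mc B_j$ from their true joint law. Then, independently for each $j$, draw the pair on $\mc B_j$ from $\Pi$ conditioned on the two adjacent gains. By the Markov property, the true gains on the windows are also conditionally independent, each window depending only on its two adjacent gains. This proves the first property. The second follows from the bound on the mass of $\mathsf R$.\hfill$\square$

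\subsection{Proof of Lemma \ref{lem:rigid}}
Put $\bs Z=\bs X+\bs\xi$, and let $\bs Z^*\sim\CN(\bs0,\mbf I+\mbf S)$. We compare the two laws on the test function
\[
\omega(\bs z)=1-\cos\big(\bs z^H\mbf D\bs z-\tr\mbf D-c\big)\in[0,2].
\]
Given $\bs X$, the variable $\bs Z^H\mbf D\bs Z-\tr\mbf D$ has mean $\bs X^H\mbf D\bs X$ and variance $2\bs X^H\mbf D^2\bs X+\tr\mbf D^2$. The function $1-\cos y$ is at most $|y|$ and has second derivative at most one. Hence
\begin{equation}\label{r1}
\E[\omega(\bs Z)]\le\E|\bs X^H\mbf D\bs X-c|+\E[\bs X^H\mbf D^2\bs X]+\tfrac12\tr\mbf D^2 .
\end{equation}
The eigenvalues of $\mbf D^2(\mbf I+\mbf S)$ add up to at most $\tau\le\frac12$, and $-\log(1-u)\le u+u^2$ on $[0,\frac12]$. The Donsker-Varadhan inequality $\E[f(\bs Z)]\le\delta+\log\E[\e^{f(\bs Z^*)}]$ therefore gives
\begin{equation}\label{r2}
\E[\bs X^H\mbf D^2\bs X]=\E[\bs Z^H\mbf D^2\bs Z]-\tr\mbf D^2\le\delta-\log\det\big(\mbf I-\mbf D^2(\mbf I+\mbf S)\big)-\tr\mbf D^2\le\delta+\tr(\mbf D^2\mbf S)+\tau^2 .
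\end{equation}
On the other hand, $(\bs Z^*)^H\mbf D\bs Z^*$ is a sum of independent exponential variables whose means $\lambda_m$ are the eigenvalues of $\mbf D(\mbf I+\mbf S)$. Its characteristic function at $1$ has modulus $\prod_m(1+\lambda_m^2)^{-1/2}\le(1+\tau)^{-1/2}$. Thus
\begin{equation}\label{r3}
\E[\omega(\bs Z^*)]\ge1-(1+\tau)^{-1/2}\ge\frac\tau2-\tau^2=\tfrac12\tr\mbf D^2+\tr(\mbf D^2\mbf S)+\tfrac12\tr(\mbf D^2\mbf S^2)-\tau^2 .
\end{equation}
Pinsker's inequality gives $\E[\omega(\bs Z^*)]-\E[\omega(\bs Z)]\le\sqrt{2\delta}$. Combining this with \eqref{r1}--\eqref{r3} proves the lemma.\hfill$\square$

\section{Conclusion}\label{sec:concl}
We examined how far the coding theorem for MIMO Gauss-Markov Rayleigh fading channels with CSIR can be strengthened when the codes are deterministic. Moving the maximum over the messages inside the expectation over the fading strictly lowers the capacity. For a fixed nonzero spatial covariance and a fixed power, the loss is of order $\sqrt{1-\alpha}$, and it is largest for i.i.d.\ fading. Multiplying the power by $\e$ always compensates for it, and no smaller factor does so for all channels. We have not determined whether $\Cu(P,\alpha)$ is monotone in $\alpha$, or whether $(C-\Cu)/\sqrt{1-\alpha}$ converges as $\alpha\to1$.

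\appendix
\subsection{Auxiliary Lemmas}
\begin{lemma}\label{lem:lsc}
The functional $\mc J$ is lower semicontinuous under weak convergence. Moreover, let $\mc A\subset\mathbb C^{N_T}$ be finite and let $\epsilon>0$. One can assign to each law $p$ on $\mc A$, measurably in $p$, a coupling $\nu_p$ for $p$ under which $I(\bs T;\bs Z,\mbf G)\le\mc J(p)+\epsilon$.
\end{lemma}
\begin{proof}
Let $\mu_m\to\mu$ weakly, and choose nearly optimal couplings for the $\mu_m$. They are tight because their marginals are. Every subsequential limit is a coupling for $\mu$, and the laws of $(\bs T^b,\bs Z^b,\mbf G^b)$ converge along the same subsequence. Mutual information is lower semicontinuous under weak convergence of the joint law \cite[Ch.~4]{pw}. This proves the first claim.

For the second, fix $p_0$ and an $\epsilon/3$-optimal coupling $\nu$ for it. Choose $0<u<1$ with $h_2(u)+u\log|\mc A|\le\epsilon/3$. For all $p$ in a neighborhood of $p_0$, we have $p\ge(1-u)p_0$ and $\mc J(p_0)\le\mc J(p)+\epsilon/3$. On this neighborhood,
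\[
\nu_p=(1-u)\nu+\big(p-(1-u)p_0\big)\otimes P_{\mbf G}
\]
is a coupling for $p$. Conditioning on the mixture component bounds its mutual information by $\mc J(p_0)+\epsilon/3+h_2(u)+u\log|\mc A|\le\mc J(p)+\epsilon$. Finitely many such neighborhoods cover the simplex, and we use the first one that contains $p$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\mbf V=(\bs V_1,\dots,\bs V_b)$ have i.i.d.\ $\CN(0,1)$ entries, and let it be jointly distributed with $\mbf G^b$ in any way such that $I(\mbf V;\mbf G^b)<\infty$. For $\mbf Q\in\mc Q_P$, put $\mbf H_i=\mbf G_i\mbf Q^{1/2}$, $\tilde{\bs Z}_i=\mbf H_i\bs V_i+\bs\xi_i$ and $\mbf\Sigma_i=\E[\bs V_i\bs V_i^H\mid\mbf G^b]$. Then the $\mbf\Sigma_i$ are almost surely positive definite, and
\[
I(\mbf V;\tilde{\bs Z}^b,\mbf G^b)\ge\E\sum_{i=1}^b\left[\tr\mbf\Sigma_i-N_T+\log\det(\mbf\Sigma_i^{-1}+\mbf H_i^H\mbf H_i)\right].
\]
\end{lemma}
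\begin{proof}
Condition on $\mbf G^b=\mbf g^b$. For almost every $\mbf g^b$, the conditional law of $\mbf V$ has a finite divergence $D_0$ from the standard Gaussian law. It thus has a density, so the $\mbf\Sigma_i$ are positive definite. With all entropies taken under this conditioning,
\[
D_0=-h(\mbf V)+bN_T\log\pi+\sum_i\tr\mbf\Sigma_i .
\]
The error of the linear least-squares estimate of $\bs V_i$ from $\tilde{\bs Z}_i$ has second-moment matrix $(\mbf\Sigma_i^{-1}+\mbf H_i^H\mbf H_i)^{-1}$. The Gaussian maximum-entropy bound gives
\[
h(\mbf V\mid\tilde{\bs Z}^b)\le bN_T\log(\pi\e)-\sum_i\log\det(\mbf\Sigma_i^{-1}+\mbf H_i^H\mbf H_i).
\]
The claim follows because $I(\mbf V;\tilde{\bs Z}^b,\mbf G^b)$ is the average of $D_0+h(\mbf V)-h(\mbf V\mid\tilde{\bs Z}^b)$ over $\mbf g^b$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $\mbf\Sigma_1,\dots,\mbf\Sigma_b$ be positive definite with $\sum_i\mbf\Sigma_i=b\mbf I$. For all $\mbf H_1,\dots,\mbf H_b\in\mathbb C^{N_R\times N_T}$,
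\[
\sum_{i=1}^b\log\det(\mbf\Sigma_i^{-1}+\mbf H_i^H\mbf H_i)\ge\sum_{i=1}^b\log\det(\mbf I+\mbf H_i\mbf H_i^H)-\frac94\sum_{i=1}^b\|\mbf H_i-\mbf H_1\|_F^2 .
\]
\end{lemma}
\begin{proof}
If $\mbf M$ is positive definite and $\mbf O^H\mbf O=\mbf I$, then $\log\det(\mbf O^H\mbf M\mbf O)\ge\tr[\mbf O^H(\log\mbf M)\mbf O]$. This follows from Jensen's inequality, applied to each vector of an eigenbasis of $\mbf O^H\mbf M\mbf O$. Put $\mbf R_i=(\mbf I+\mbf H_i^H\mbf H_i)^{-1}$. Take $\mbf M=\mathrm{diag}(\mbf\Sigma_i^{-1},\mbf I)$, and let $\mbf O$ be $\mbf R_i^{1/2}$ stacked on $(\mbf I-\mbf R_i)^{1/2}$. Then $\mbf O^H\mbf M\mbf O=\mbf R_i^{1/2}(\mbf\Sigma_i^{-1}+\mbf H_i^H\mbf H_i)\mbf R_i^{1/2}$, so
\[
\log\det(\mbf\Sigma_i^{-1}+\mbf H_i^H\mbf H_i)\ge\log\det(\mbf I+\mbf H_i\mbf H_i^H)-\tr(\mbf R_i\log\mbf\Sigma_i).
\]
Let $\mbf L_i=\mbf\Sigma_i^{1/2}-\mbf I$. The matrix $2\mbf L_i-\log\mbf\Sigma_i$ is positive semi-definite, and $\sum_i(2\mbf L_i+\mbf L_i^2)=\mbf0$. Completing the square, we get
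\[
\sum_i\tr(\mbf R_i\log\mbf\Sigma_i)\le\sum_i\Big(2\tr[(\mbf R_i-\mbf R_1)\mbf L_i]-\tr(\mbf R_1\mbf L_i^2)\Big)\le\sum_i\|\mbf R_1^{-1/2}(\mbf R_i-\mbf R_1)\|_F^2 .
\]
Finally,
\[
\mbf R_1^{-1/2}(\mbf R_i-\mbf R_1)=\mbf R_1^{1/2}\left[\mbf H_1^H(\mbf H_1-\mbf H_i)+(\mbf H_1-\mbf H_i)^H\mbf H_i\right]\mbf R_i .
\]
The matrices $\mbf R_1^{1/2}\mbf H_1^H$, $\mbf R_1^{1/2}$ and $\mbf R_i$ have operator norm at most one, and $\|\mbf H_i\mbf R_i\|\le\frac12$. The last display therefore has Frobenius norm at most $\frac32\|\mbf H_i-\mbf H_1\|_F$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $\bs X,\bs N$ be square-integrable random vectors with $\E[\bs N\mid\bs X]=\bs0$, and let $\bs\xi\sim\CN(\bs0,\mbf I)$ be independent of $(\bs X,\bs N)$. Then
\[
h(\bs X+\bs N+\bs\xi)\le h(\bs X+\bs\xi)+\E\|\bs N\|^2 .
\]
\end{lemma}
\begin{proof}
Let $f$ be the density of $\bs Z=\bs X+\bs\xi$. Up to an additive constant, $\log f(\bs z)+\|\bs z\|^2$ equals $\log\E[\exp(2\operatorname{Re}\bs X^H\bs z-\|\bs X\|^2)]$, which is convex in $\bs z$. Since $\E[\bs N\mid\bs Z]=\bs0$, Jensen's inequality gives
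\[
\E[\log f(\bs Z+\bs N)]+\E\|\bs Z\|^2+\E\|\bs N\|^2\ge\E[\log f(\bs Z)]+\E\|\bs Z\|^2 .
\]
Hence $h(\bs Z+\bs N)\le-\E[\log f(\bs Z+\bs N)]\le h(\bs Z)+\E\|\bs N\|^2$.
\end{proof}

\end{document}
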